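# Model selection at the exact minimax radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Birgé (2003) bounds the error of a T-estimator by a multiple of the distance from the truth to a model, plus a multiple of a radius derived from the metric dimension of that model. We replace the second term by the minimax radius of the model itself, with leading constant one, and keep both robustness and adaptation.

In the Gaussian setting the models are arbitrary sets. It is enough that each has an estimator which is accurate with some positive probability, at a slightly higher noise level, when the model is true. We determine the order of the trade-off between this increase of the noise and robustness. For star-shaped models no increase is needed: the error is at most $r+C(r^{1/3}b^{2/3}+b)$, where $r$ is the minimax radius and $b$ collects the bias and the weight of the model. The exponent $2/3$ is optimal. A parallel result holds for density estimation with Hellinger loss under a regularity condition.

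*Key words and phrases.* Model selection, exact minimax constants, robustness, T-estimators, aggregation, reverse hypercontractivity.

## 1 Introduction

### 1.1 Motivation

Consider a countable family of models $S_m$ for an unknown parameter $s$. Theorem 5 of Birgé (2003), whose numbering we use throughout, provides an estimator such that

$$\big(\mathbb E_s[d^q(s,\hat s)]\big)^{1/q}\le C\inf_m\{d(s,S_m)\vee\eta_m\}.\tag{1.1}$$

The radius $\eta_m$ must be large enough in terms of the dimension of $S_m$ and the size of the family. In the Gaussian setting with noise level $\sigma$, a model of dimension $D_m$ contributes about $74\sigma\sqrt{D_m}$ or more to the bound. Part of this loss comes from the method, since a metric dimension can at best give the order of magnitude of the minimax risk.

A minimax estimator on $S_m$ has the right constant. Its definition, however, says nothing about its behaviour outside $S_m$, or under a higher power of the loss. We show that its constant can be combined with the guarantees of (1.1).

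### 1.2 About the method

We start from arbitrary preliminary estimators and run them on randomly perturbed copies of the data. The distribution of their outputs serves as a prior, which we update with a small independent part of the data. A ball around the truth turns out to have a prior mass that is not too small, even when the model is wrong or the noise is atypical. The update pays only for the logarithm of this mass, and the radius of the ball enters with constant one.

### 1.3 Some historical remarks

The bound (1.1) has been extended by $\rho$-estimators (Baraud, Birgé and Sart, 2017; Baraud and Birgé, 2018) and by posterior distributions built from tests (Baraud and Romon, 2026). Neykov (2023) determined the Gaussian minimax risk of convex sets from their local entropy. These general results lose a constant factor in the stochastic term.

Exact constants are known for particular models. See Pinsker (1980), Efromovich and Pinsker (1984) and Tsybakov (1997) for ellipsoids, and Zhang (2005) for Besov bodies.

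The closest general method is to split the data and aggregate preliminary estimators with leading constant one (Nemirovski, 2000; Rigollet and Tsybakov, 2007; Dai, Rigollet and Zhang, 2012). It gives exact adaptation for the quadratic risk when $s$ belongs to one of the models. But the aggregate only inherits the guarantees that the preliminary estimators already have at $s$. What is new here, to our knowledge, is that the same constant can be obtained for general models under misspecification, for all moments and with high probability, together with the optimal price for this.

Several ingredients are borrowed.

- Lemma 2 is a form of the $Q$-aggregation bound of Rigollet (2012) and Dai, Rigollet and Zhang (2012); see also Bellec (2018).
- Lemma 4 follows the usual analysis of Gibbs estimators (Catoni, 2004).
- Splitting a Gaussian observation is a device used by Nemirovski (2000).
- Making an unlikely success likely is the idea of the blowing-up method (Ahlswede, Gács and Körner, 1976) and of its version by reverse hypercontractivity (Liu, van Handel and Verdú, 2020).
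- Lemma 3 extends, to three different measures, an inequality of the kind proved by Mossel, Oleszkiewicz and Sen (2013).
- Adding noise to stabilize a given procedure is known as randomized smoothing (Cohen, Rosenfeld and Kolter, 2019).

### 1.4 Content of the paper

Section 2 defines the minimax radius and shows what cannot be expected. Section 3 treats the Gaussian setting and Section 4 the i.i.d. setting. The improvement is specific to these two settings: by Section 2.2, the existence of robust tests alone does not imply it. We do not optimize the constants in the remainder terms and we make no claim about computation. The letters $C$ and $C_q$ denote constants that are universal or depend on $q$ only, and may change from line to line.

### 1.5 An illustration

In the Gaussian setting we observe $X=s+\sigma\xi$, where $s\in\ell_2$, $\sigma$ is known and $\xi$ is a sequence of independent standard normal variables. Put $d(s,S)=\inf_{t\in S}\|s-t\|$ and

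$$R_\sigma(S)=\inf_{\tilde s}\sup_{t\in S}\mathbb E_t\|t-\tilde s\|.$$

**Theorem 1.** *Let $(S_m)$ be any countable family of infinite-dimensional convex subsets of $\ell_2$ with finite minimax risks. There are estimators $\hat s_\sigma$ such that, for every $m$, every $q\ge1$ and every $\delta_\sigma=o(R_\sigma(S_m))$,*

$$\sup_{d(s,S_m)\le\delta_\sigma}\big(\mathbb E_s\|s-\hat s_\sigma\|^q\big)^{1/q}=(1+o(1))\,R_\sigma(S_m)\qquad\text{as }\sigma\to0.$$

In particular, the exact minimax constant of such a set does not depend on the power of the loss, and it is unchanged on small neighbourhoods of the set.

## 2 The minimax radius and the difficulties connected with it

### 2.1 Definition

Estimators may be randomized, that is, given by Markov kernels.

**Definition 1.** *For a nonempty $S\subset\ell_2$ and $z\ge1$, the minimax radius $r_\sigma(S,z)$ is the infimum of those $r$ for which some estimator $\tilde s$ satisfies, at noise level $\sigma$,*

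$$\mathbb P_t[\|t-\tilde s\|\le r]\ge e^{-z}\qquad\text{for all }t\in S.$$

*For a set $S$ of densities, $r_N(S,z)$ is defined in the same way from $N$ i.i.d. observations and the Hellinger distance $h$, where $h^2(t,u)=\frac12\int(\sqrt t-\sqrt u)^2$.*

The radius is nonincreasing in $z$. It is nondecreasing in $\sigma$, because noise can be added. By Markov's inequality,

$$r_\sigma(S,z)\le R_\sigma(S)/(1-e^{-z}).\tag{2.1}$$

If $S$ is star-shaped about $c$, we may apply an estimator to $c+(X-c)/\lambda$ and scale the result back. Hence

$$r_{\lambda\sigma}(S,z)\le\lambda\, r_\sigma(S,z)\qquad\text{for }\lambda\ge1.\tag{2.2}$$

### 2.2 What cannot be expected

A bound of the form $r_\sigma(S,1)+C[d(s,S)+\sigma]$ is false in general. The next result, proved in the Appendix, quantifies the failure.

**Proposition 1.**

*i) Let $\lambda>1$, $c<(\lambda-1)^{-1}$ and $K>0$. There is a finite set $S$ with $r_{\lambda\sigma}(S,1)=0$ such that every estimator satisfies, for some $s$,*

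$$(\mathbb E_s\|s-\hat s\|^2)^{1/2}\ge c\,d(s,S)+K\sigma.$$

*ii) Let $0<\varepsilon\le1/2$. For arbitrarily large values of $\rho/\sigma$ there is a star-shaped set $S$ with $r_\sigma(S,1)\le\rho$ such that every estimator satisfies*

$$(\mathbb E_s\|s-\hat s\|^2)^{1/2}\ge(1+\varepsilon/3)\rho\quad\text{for some } s \text{ with } d(s,S)\le2\varepsilon^{3/2}\rho.$$

The i.i.d. setting has a further obstacle, whose mechanism we take from Ben-David, Bie, Kamath and Lechner (2023). Given any finite family of distributions $u_i$, put $t_i=(1-1/n)u_i+\delta_{a_i}/n$, where the $a_i$ are distinct new points. A sample of size $N\ge n/2$ from $t_i$ contains $a_i$ with probability larger than $e^{-1}$. The model $\{t_i\}$ therefore has minimax radius zero. Yet $h^2(u_i,t_i)\le1/n$, and the $u_i$ can be as hard to estimate as we please. Some regularity will be needed in this setting.

## 3 The Gaussian setting

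### 3.1 The estimator and its performances

**Theorem 2.** *Let $(S_m)$ be a countable family of arbitrary nonempty subsets of $\ell_2$, with weights such that $\sum_me^{-\Delta_m}\le1$. There is an estimator $\hat s$ with the following property. For all $s\in\ell_2$, all $m$, $\lambda\in(1,2]$, $z\ge1$ and $x\ge0$, with probability at least $1-3e^{-x}$,*

$$\|s-\hat s\|^2\le\big[r_{\lambda\sigma}(S_m,z)+d(s,S_m)\big]^2+C\,\frac{d^2(s,S_m)+\sigma^2(\Delta_m+z+x)}{(\lambda-1)^2}+40\sigma^2x^2.\tag{3.1}$$

*Consequently, for all $q\ge1$,*

$$\big(\mathbb E_s\|s-\hat s\|^q\big)^{2/q}\le\inf_{m,\lambda,z}\left\{\big[r_{\lambda\sigma}(S_m,z)+d(s,S_m)\big]^2+C_q\,\frac{d^2(s,S_m)+\sigma^2(\Delta_m+z)}{(\lambda-1)^2}\right\}.\tag{3.2}$$

Some comments are in order.

i) The estimator does not depend on $\lambda$, $z$, $x$ or $q$. Averaging over its auxiliary randomness gives a non-randomized estimator which still satisfies (3.2).

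ii) By Proposition 1 i), the factor $(\lambda-1)^{-2}$ in front of the squared bias is optimal up to a constant.

iii) The theorem contains the Gaussian case of (1.1), up to constants. Birgé's Assumption 4 and condition (6.5) allow one to apply his Theorem 2 to $S_m$ at noise level $3\sigma/2$. This gives $r_{3\sigma/2}(S_m,1)\le C(B')\eta_m$. His condition (6.6) allows the weights $\Delta_m=\eta_m^2/(504\sigma^2)+\log\Sigma$. It remains to take $\lambda=3/2$.

**Corollary 1.** *For the same estimator, every star-shaped model $S_m$ of the family and every $z\ge1$,*

$$\big(\mathbb E_s\|s-\hat s\|^q\big)^{1/q}\le r+C_q\big(r^{1/3}b^{2/3}+b\big),\tag{3.3}$$

*where $r=r_\sigma(S_m,z)$ and $b=d(s,S_m)+\sigma\sqrt{\Delta_m+z}$.*

*Proof.* By (2.2) and (3.2), the square of the left-hand side is at most $(r+\varepsilon r+b)^2+C_qb^2/\varepsilon^2$ for every $\varepsilon\in(0,1]$. If $b\ge r$, take $\varepsilon=1$. Otherwise take $\varepsilon=(b/r)^{2/3}$ and use $\sqrt{u^2+v}\le u+v/(2u)$. □

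In Proposition 1 ii), the bound (3.3) is at most $(1+C\varepsilon)\rho$ once $\rho/\sigma$ is large. The term $r^{1/3}b^{2/3}$ is therefore of optimal order.

*Proof of Theorem 1.* Fix any weights. For every $k$, the set $S_m$ contains a $k$-dimensional ball. As $\sigma\to0$, the minimax risk on this ball is equivalent to that on $\mathbb R^k$, which is of order $\sigma\sqrt k$. Hence $R_\sigma(S_m)/\sigma\to\infty$, and $b=o(R_\sigma(S_m))$ for fixed $z$. Apply (3.3) and (2.1), let $\sigma\to0$ and then $z\to\infty$. The reverse inequality follows from the definition of $R_\sigma$. □

### 3.2 Proof of Theorem 2

#### 3.2.1 Some preliminary results

We use the isoperimetric inequality of Borell (1975). If $A$ is a measurable set of sequences and $\mathcal B$ is the unit ball of $\ell_2$, the inner probability that $\xi\in A+u\mathcal B$ is at least $\Phi(\Phi^{-1}(\mathbb P[\xi\in A])+u)$. Here $\Phi$ is the standard normal distribution function.

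**Lemma 1.** *Let $f$ be a measurable function of a sequence, with values in $[0,1]$. Let $v,w>0$ and $s,t\in\ell_2$. Assume that $\mathbb Ef(t+\sqrt{v+w}\,\xi)\ge e^{-\ell}$, and put $g(y)=\mathbb Ef(y+\sqrt w\,\xi)$. With probability at least $1-e^{-x}$,*

$$-\log g(s+\sqrt v\,\xi)\le2\ell+2+\frac3w\big(\|s-t\|^2+2v\ell+2vx\big).$$

*Proof.* Let $A=\{y: g(t+\sqrt v\,y)\ge e^{-\ell}/2\}$. Since $g\le1$ and $\mathbb Eg(t+\sqrt v\,\xi)\ge e^{-\ell}$, we have

$$\mathbb P[\xi\in A]\ge e^{-\ell}/2\ge\Phi(-\sqrt{2\ell}).$$

By Borell's inequality, with probability at least $\Phi(\sqrt{2x})\ge1-e^{-x}$ we can write $s+\sqrt v\,\xi=y+u$, where

$$g(y)\ge e^{-\ell}/2\qquad\text{and}\qquad\|u\|\le\|s-t\|+\sqrt{2v\ell}+\sqrt{2vx}.$$

The Cameron–Martin formula and the Cauchy–Schwarz inequality give $g(y)^2\le g(y+u)e^{\|u\|^2/w}$. Take logarithms. □

**Lemma 2.** *Let $Z=s+\sqrt v\,\xi$, $\beta=5v$ and $\nu=\delta_{u_0}+\omega\pi$, where $u_0\in\ell_2$, $\pi$ is a probability on $\ell_2$ and $0<\omega\le1$. There is an estimator $\hat u=\hat u(Z,\nu)$ such that, for every $s$,*

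$$\|s-\hat u\|^2\le\|s-u_0\|^2+\beta\log(1+\omega M),\tag{3.4}$$

*and, for every Borel set $B$ with $\pi(B)>0$ whose points are within distance $R$ of $s$,*

$$\|s-\hat u\|^2\le R^2+\beta\log\frac{2M'}{\omega\pi(B)}.\tag{3.5}$$

*Here $M$ and $M'$ are nonnegative random variables with expectation at most one.*

*Proof.* Use a jointly measurable version of $\langle\xi,u\rangle$, and put $\langle Z,u\rangle=\langle s,u\rangle+\sqrt v\langle\xi,u\rangle$. Define

$$H(c)=\tfrac12\|c\|^2+\beta\log\int\exp\Big[\big(2\langle Z,u\rangle-\langle c,u\rangle-\tfrac12\|u\|^2\big)/\beta\Big]\,d\nu(u).$$

Since $2v/\beta=0.4$, the integral $\int\exp[(2\langle Z,u\rangle-0.45\|u\|^2)/\beta]\,d\nu(u)$ has finite expectation. Almost surely, $H$ is therefore finite, differentiable and strongly convex on $\ell_2$. Let $\hat u$ be its minimizer. It is measurable, being the limit of approximate minimizers chosen in a countable dense set.

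Put

$$G(u)=\|s-u\|^2-2\sqrt v\langle\xi,u\rangle-\tfrac12\|u-\hat u\|^2,\qquad I=\int e^{-G/\beta}d\nu .$$

The equation $\nabla H(\hat u)=0$ says that $\hat u$ is the barycentre of the probability $\hat\nu=I^{-1}e^{-G/\beta}\nu$.

Let $B$ be any Borel set within distance $R$ of $s$ with $\nu(B)>0$, and let $c$ be the barycentre of $\nu(\cdot\,|B)$. Jensen's inequality under $\nu(\cdot\,|B)$ gives, almost surely,

$$\beta\log I\ge\beta\log\nu(B)-R^2+2\sqrt v\langle\xi,c\rangle+\tfrac12\|c-\hat u\|^2.$$

Next put $\Lambda(u)=2\sqrt v(\langle\xi,u\rangle-\langle\xi,c\rangle)-\frac12\|u-c\|^2$. The function

$$\Lambda(u)+G(u)=\|s-u\|^2-\tfrac12\|u-\hat u\|^2-\tfrac12\|u-c\|^2-2\sqrt v\langle\xi,c\rangle$$

is affine and continuous in $u$. Jensen's inequality under $\hat\nu$ gives

$$\beta\log\int e^{\Lambda/\beta}d\nu\ge\beta\log I+\|s-\hat u\|^2-\tfrac12\|\hat u-c\|^2-2\sqrt v\langle\xi,c\rangle.$$

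Adding the two inequalities, we obtain

$$\|s-\hat u\|^2\le R^2-\beta\log\nu(B)+\beta\log\int e^{\Lambda/\beta}d\nu .$$

Since $2v/\beta\le1/2$, we have $\mathbb Ee^{\Lambda(u)/\beta}\le1$ for each $u$. As $\nu$ has mass at most 2, this proves (3.5). For (3.4) take $B=\{u_0\}$, so that $\nu(B)\ge1$ and $\Lambda(u_0)=0$. □

#### 3.2.2 Construction of the estimator

By scaling we assume that $\sigma=1$. Let $W(\tau)$, $0\le\tau\le1$, be the sum of $\tau X$ and a sequence of independent Brownian bridges, independent of $X$. Then $W(\tau)-\tau s$ is a sequence of independent Brownian motions. For $j\ge1$ put

$$\tau_j=1-2^{-j},\qquad Y_j=W(\tau_j)/\tau_j,\qquad Z_j=2^{j+1}\big[W(\tau_{j+1})-W(\tau_j)\big].$$

Both $Y_j$ and $Z_j$ are Gaussian observations of $s$, with variances $1/\tau_j\le2$ and $2^{j+1}$. Moreover $Z_j$ is independent of the path of $W$ up to $\tau_j$. Put $\lambda_j^2=1/\tau_j+2^{-j}$, so that $\lambda_j\le1+2^{1-j}$.

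For each $j$, $m$ and integer $k\ge1$, write $r_{jmk}=r_{\lambda_j}(S_m,k)$. Choose an estimator which attains the radius $r_{jmk}+(1+r_{jmk})^{-1}$ on $S_m$ with probability at least $e^{-k}$, at noise level $\lambda_j$. If $r_{jmk}$ is infinite, choose any estimator. Let $\tilde s_j$ use this estimator with probability $e^{-\Delta_m-k}$, and return 0 with the remaining probability.

Let $\pi_j$ be the conditional distribution, given $Y_j$, of $\tilde s_j(Y_j+2^{-j/2}\xi')$, where $\xi'$ is an independent copy of $\xi$. Starting from $\hat s_0=0$, use Lemma 2 to define

$$\hat s_j=\hat u\big(Z_j,\ \delta_{\hat s_{j-1}}+\omega_j\pi_j\big),\qquad\omega_j=\exp(-2^j-j).$$

At this step $\beta=10\cdot2^j$, and the pair $(\hat s_{j-1},\pi_j)$ is independent of $Z_j$.

We show below that $(\hat s_j)$ is almost surely bounded. Let $\hat s$ be the minimizer of $F(c)=\limsup_j\|\hat s_j-c\|^2$. Since $F(c)-\|c\|^2$ is convex and continuous, this minimizer exists, is unique and measurable, and satisfies

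$$\|s-\hat s\|^2\le F(s)-F(\hat s)\le\limsup_j\|s-\hat s_j\|^2.\tag{3.6}$$

#### 3.2.3 Bounding its error

*No step does much harm.* Let $M_i$ be the variable in (3.4) at step $i$. By Markov's inequality, with probability at least $1-e^{-x}$ we have $M_i\le e^{x+i}$ for all $i\ge1$. On this event, for all $J>j\ge0$,

$$\|s-\hat s_J\|^2-\|s-\hat s_j\|^2\le10\sum_{i\ge1}2^i\log\big(1+e^{x-2^i}\big)\le40x(x+1)+15.\tag{3.7}$$

For the last inequality, bound the logarithm by $x+1$ when $2^i\le2x$, and by $\exp(-2^{i-1})$ otherwise. Taking $j=0$ and letting $x\to\infty$ shows that the sequence is almost surely bounded.

*One step reaches the bound.* Fix $m,\lambda,z$ with $r=r_\lambda(S_m,z)<\infty$. Let $j\ge1$ be the smallest integer with $2^{1-j}\le\lambda-1$, and put $k=\lceil z\rceil$. Then $2^j\le4/(\lambda-1)$ and $r_{jmk}\le r$.

Take $t\in S_m$, and put $D=\|s-t\|$ and $\ell=\Delta_m+2k\ge2$. Let $B$ be the closed ball with centre $t$ and radius $r'=r_{jmk}+(1+r_{jmk})^{-1}$. The function $f(y)=\mathbb P[\tilde s_j(y)\in B]$ satisfies $\mathbb Ef(t+\lambda_j\xi)\ge e^{-\ell}$. Lemma 1, with $v=1/\tau_j$ and $w=2^{-j}$, shows that with probability at least $1-e^{-x}$,

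$$-\log\pi_j(B)\le14\cdot2^j(D^2+\ell+x).$$

Now apply (3.5) with $R=r'+D$, for which $R^2\le(r+D)^2+D^2+4$. Outside a further event of probability at most $e^{-x}$,

$$\|s-\hat s_j\|^2\le R^2+10\cdot2^j\big[\log2+x+2^j+j-\log\pi_j(B)\big]\le(r+D)^2+C4^j(D^2+\ell+x).$$

Combine this with (3.7) and (3.6), and let $D$ decrease to $d(s,S_m)$. This proves (3.1). Integration over $x$ and Minkowski's inequality in $\mathbb L_{q/2}$ give (3.2) for $q\ge2$, and hence for $q\ge1$. □

*Remark.* For a value of $\lambda$ fixed in advance one may stop at $\hat s_j$. This estimator satisfies (3.1) without the term in $x^2$.

## 4 The i.i.d. setting

### 4.1 The assumption

We observe $n$ i.i.d. variables with an arbitrary density $s$ with respect to a $\sigma$-finite measure $\mu$, where $\mathbb L_1(\mu)$ is separable. We write $P_uf=\int fu\,d\mu$. The models $S_m$ are nonempty sets of densities, and $\sum_me^{-\Delta_m}\le1$. Fix $0<\delta\le\varepsilon\le1/4$, put $k=\lceil\varepsilon n\rceil$, and assume that $N=n-2k\ge1$.

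We shall use a T-estimator as a pilot, so we require Birgé's conditions for a sample of size $k$.

**Assumption 1.** *Each $S_m$ has an $\eta_m$-net $S'_m$ made of densities. There are numbers $D_m\ge1/2$ such that $k\eta_m^2\ge16.8D_m\vee84\Delta_m$ and, with $S'=\bigcup_mS'_m$,*

$$|\{u\in S'_m:h(u,u')<y\}|\le\exp\big[D_m\big((y/\eta_m)\vee2\big)^2\big]\qquad\text{for all }u'\in S',\ y>0.$$

Under this assumption, Propositions 5 and 12 and Lemma 1 of Birgé (2003) provide an estimator $\bar s\in S'$, based on $k$ observations, such that

$$\mathbb P_s\big[h(s',\bar s)>y+k^{-1/2}\big]\le e^{-ky^2/6}\qquad\text{for }s'\in S'_m,\ y\ge4[\eta_m\vee h(s,s')].\tag{4.1}$$

### 4.2 The estimator and its performances

**Theorem 3.** *Under Assumption 1 there is an estimator $\hat s$ with the following properties. Let $s$, $m$, $x\ge0$ and $z\ge1$ be arbitrary, and put $d=h(s,S_m)$ and $H=8(d+\eta_m+\sqrt{x/k})$.*

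*i) With probability at least $1-3e^{-x}$, $h(s,\hat s)\le C\varepsilon^{-1/2}H$.*

*ii) Suppose that*

$$(1-\varepsilon)u\le t\le(1+\varepsilon)u\quad\mu\text{-a.e., whenever } t\in S_m,\ u\in S' \text{ and } h(t,u)\le H.\tag{4.2}$$

*Then, with probability at least $1-4e^{-x}$,*

$$h(s,\hat s)\le(1+3\varepsilon)\,r_N(S_m,z)+\frac{C\sqrt\delta}{\varepsilon}\,\eta_m+\frac C{\varepsilon\delta}\left(d+\sqrt{\frac{\Delta_m+z+x}n}\right).\tag{4.3}$$

Part i) is a bound of the form (1.1), valid for every model. In part ii) the coefficient of $\eta_m$ can be made as small as we wish. Condition (4.2) concerns only the models, so $s$ may be unbounded or vanish.

**Corollary 2.** *Let all the $S_m$ lie in an equicontinuous set of densities on $[0,1]^p$ which is bounded away from zero. Assume that the Hellinger $\eta$-entropy of $S_m$ is $O(\eta^{-1/\alpha_m})$, and put $\rho_m=n^{-\alpha_m/(2\alpha_m+1)}$. For each $\varepsilon\in(0,1/4]$ there are estimators such that, for all $m$ and $q\ge1$, as $n\to\infty$,*

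$$\sup_{h(s,S_m)\le\rho_m/\log^2n}\big(\mathbb E_s[h^q(s,\hat s)]\big)^{1/q}\le(1+3\varepsilon)R_N(S_m)+o(\rho_m),$$

*where $R_N(S_m)$ is the minimax expected Hellinger error on $S_m$ for $N$ observations.*

The last term is negligible whenever $\rho_m$ is the minimax rate, as it is for Hölder balls.

*Proof.* Assumption 1 holds with $S'_m\subset S_m$ and $\eta_m=O(\rho_m)$. Take $\delta=1/\log n$, $z=\log n$ and $x=q\log n$, so that $H\to0$. By Ascoli's theorem, the uniform distance is uniformly continuous with respect to $h$ on the equicontinuous set. Hence (4.2) holds for large $n$. Apply (4.3) and the analogue of (2.1), and use $h\le1$ on the exceptional event. □

### 4.3 Proof of Theorem 3

#### 4.3.1 Some preliminary results

In this subsection $\bar s$ and $t$ are fixed densities with $(1-\varepsilon)\bar s\le t\le(1+\varepsilon)\bar s$, and $s$ is arbitrary. We write $h=h(s,t)$ and $\bar h=h(t,\bar s)$. Let $T$ be the Markov operator which replaces each of $N$ observations, independently and with probability $\delta$, by a new draw from $\bar s$.

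**Lemma 3.** *Let $f$ be a function of $N$ observations, with values in $[0,1]$, whose expectation under $t$ is at least $e^{-\ell}$. For an $N$-sample from $s$, with probability at least $1-e^{-x}$,*

$$-\log Tf\le Nc+8(\ell+x)/\delta,\qquad\text{where } c=82\,\delta\bar h^2+58\,h^2/\delta^2.$$

*Proof.* Put $\alpha=\delta/8$ and $\|f\|_{p,u}=(\mathbb E_uf^p)^{1/p}$. We prove that, for all bounded $f\ge0$,

$$\|Tf\|_{-\alpha,s}\ge e^{-Nc}\|f\|_{\alpha,t}.\tag{4.4}$$

For $f\le1$ we have $f^\alpha\ge f$. So (4.4) gives $\mathbb E_s(Tf)^{-\alpha}\le e^{\alpha Nc+\ell}$, and the lemma follows from Markov's inequality.

*Reduction to one observation.* Let $T'$ act on the first $N-1$ coordinates, and take norms in the last coordinate only. The case $N=1$ and the reverse Minkowski inequality give

$$\|Tf\|_{-\alpha,s}\ge e^{-c}\|T'f\|_{\alpha,t}\ge e^{-c}\,T'\big(\|f\|_{\alpha,t}\big).$$

Then (4.4) follows by induction on $N$.

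*The case $N=1$.* If $P_{\bar s}f=0$, the right-hand side of (4.4) vanishes. We may therefore assume that $P_{\bar s}f=1$, so that $Tf=G=(1-\delta)f+\delta$. Put

$$a=\frac{f^\alpha-1}\alpha,\qquad b=\frac{G^{-\alpha}-1}\alpha,\qquad F=a+b-\delta(f-1),\qquad E=P_t(\sqrt f-1)^2.$$

Since $\log y\le y-1$,

$$\log\frac{\|f\|_{\alpha,t}}{\|G\|_{-\alpha,s}}\le P_ta+P_sb=P_tF+(P_s-P_t)b+\delta(P_t-P_{\bar s})(f-1).\tag{4.5}$$

We bound the three terms in turn.

*First term.* View $F$ as a function of the value of $f$. It vanishes at $f=1$, and $G\ge f^{1-\delta}$. For $0<f\le1$, the inequality $(1-\delta)(1+\alpha)\le1-\alpha$ gives

$$F'=f^{\alpha-1}-(1-\delta)G^{-1-\alpha}-\delta\ge\delta(f^{\alpha-1}-1)\ge\delta(f^{-1/2}-1).$$

Hence $F\le-\delta(\sqrt f-1)^2$ on $[0,1]$. For $f\ge1$, put $L=\log f$, so that $(1-\delta)L\le\log G\le L$. Taylor's formula and the inequality $Lf^{1/4}\le2(\sqrt f-1)$ give

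$$F\le\delta(L-f+1)+\alpha L^2\sqrt f\le-(\delta-4\alpha)(\sqrt f-1)^2.$$

Therefore $P_tF\le-\delta E/2$.

*Second term.* For $f\le1$ we have $0\le b\le2(G^{-1/2}-1)\le2(1-\sqrt f)/\sqrt\delta$. For $f\ge1$ we have $0\le-b\le L\le2(\sqrt f-1)$. The identity

$$s-t=(\sqrt s-\sqrt t)^2+2\sqrt t(\sqrt s-\sqrt t)\tag{4.6}$$

and the Cauchy–Schwarz inequality then give

$$(P_s-P_t)b\le4h^2/\sqrt\delta+4\sqrt2\,h\sqrt{E/\delta}.$$

*Third term.* We have $t-\bar s\le t/5$ and $\int(t-\bar s)^2/t\le10\bar h^2$. Writing $f-1=(\sqrt f-1)^2+2(\sqrt f-1)$, we get

$$(P_t-P_{\bar s})(f-1)\le E/5+7\bar h\sqrt E.$$

The right-hand side of (4.5) is thus at most

$$\big(7\delta\bar h\sqrt E-0.15\,\delta E\big)+\big(4\sqrt2\,h\sqrt{E/\delta}-0.15\,\delta E\big)+4h^2/\sqrt\delta\le c.\qquad□$$

From now on $\|\cdot\|$ is the norm of $\mathbb L_2(\bar s\mu)$, whose elements are taken to vanish where $\bar s=0$. The set

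$$\mathcal F=\{\varphi:|\varphi|\le\varepsilon,\ P_{\bar s}\varphi=0\}$$

is closed and convex, and contains $\varphi_t=t/\bar s-1$. Let $\hat P$ be the empirical measure of a $k$-sample from $s$. Put $\gamma(\varphi)=\|\varphi\|^2-2\hat P\varphi$ and $\theta=\varepsilon/20$.

**Lemma 4.** *Let $\nu$ be a probability on $\mathcal F$, and let $\hat\varphi$ be the barycentre of the probability proportional to $e^{-\theta k\gamma}\nu$. Let $B=\{\varphi:\|\varphi-\varphi_t\|\le R\}$ satisfy $\nu(B)>0$. With probability at least $1-2e^{-x}$,*

$$(1-\varepsilon)\|\hat\varphi-\varphi_t\|^2\le(1+\varepsilon)R^2+\frac{66h^2}\varepsilon+\frac{2x-\log\nu(B)}{\theta k}.$$

*Proof.* Put $\psi=\varphi-\varphi_t$, so that $|\psi|\le1/2$, and

$$\Gamma=\gamma(\varphi)-\gamma(\varphi_t)=\|\psi\|^2-2(\hat P-P_t)\psi .$$

By (4.6), $|(P_s-P_t)\psi|\le h^2+4h\|\psi\|$. Since $s\le2t+2(\sqrt s-\sqrt t)^2$, we also have $P_s\psi^2\le2.5\|\psi\|^2+h^2$. Put $\kappa=33h^2/\varepsilon$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

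$$\log\mathbb E_se^{\pm2\theta k(\hat P-P_t)\psi}\le\theta k\big(2h^2+8h\|\psi\|+10\theta\|\psi\|^2+4\theta h^2\big)\le\theta k\big(\varepsilon\|\psi\|^2+\kappa\big).$$

It follows that both

$$U=\int e^{\theta k[(1-\varepsilon)\|\psi\|^2-\kappa-\Gamma]}\,d\nu\qquad\text{and}\qquad V=\int e^{\theta k[\Gamma-(1+\varepsilon)R^2-\kappa]}\,d\nu(\cdot\,|B)$$

have expectation at most one. Let $I=\int e^{-\theta k\Gamma}d\nu$. Two applications of Jensen's inequality give

$$e^{\theta k[(1-\varepsilon)\|\hat\varphi-\varphi_t\|^2-\kappa]}\le U/I\qquad\text{and}\qquad I\ge\nu(B)\,V^{-1}e^{-\theta k[(1+\varepsilon)R^2+\kappa]}.$$

With probability at least $1-2e^{-x}$, both $U$ and $V$ are at most $e^x$. □

#### 4.3.2 Construction and conclusion

Split the sample into three parts, of sizes $k$, $N$ and $k$. The first part gives the pilot $\bar s$ of (4.1).

For each $m$ and integer $l\ge1$, choose an estimator based on $N$ observations which attains the radius $r_N(S_m,l)+n^{-1/2}$ on $S_m$ with probability at least $e^{-l}$. Let $\tilde s$ use it with probability $e^{-\Delta_m-l}$, and return a fixed density otherwise.

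To a density $u$ we associate $\Pi u\in\mathcal F$ by truncating $u/\bar s-1$ to $[-\varepsilon,\varepsilon]$ and projecting the result on $\mathcal F$. Apply $\tilde s$ to the second part of the sample, perturbed by $T$. Let $\pi$ be the conditional distribution of $\Pi\tilde s$ given the data, and put $\nu=(\delta_0+\pi)/2$. Compute $\hat\varphi$ from the third part as in Lemma 4, and set $\hat s=\bar s(1+\hat\varphi)$. This is a density.

Choose $t\in S_m$ with $h(s,t)\le d+n^{-1/2}$, and $s'\in S'_m$ with $h(t,s')\le\eta_m$. Since $n^{-1/2}\le k^{-1/2}\le\eta_m/2$, we may apply (4.1) with $y=4d+6\eta_m+\sqrt{6x/k}$. It shows that $h(t,\bar s)\le H$ with probability at least $1-e^{-x}$. We condition on such a value of $\bar s$.

For i), apply Lemma 4 with $\bar s$ in the role of $t$, and with $R=0$ and $\nu(B)\ge1/2$. This gives

$$h^2(\bar s,\hat s)\le\|\hat\varphi\|^2\le C\varepsilon^{-1}\big[h^2(s,\bar s)+(1+x)/k\big]\le C\varepsilon^{-1}H^2,$$

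and the triangle inequality concludes.

For ii), condition (4.2) places $t$ between $(1-\varepsilon)\bar s$ and $(1+\varepsilon)\bar s$. Truncating a density to this band therefore moves it pointwise closer to $t$. For any function $u$ in the band, $(u-t)^2/\bar s$ lies between $4(1-\varepsilon)$ and $4(1+\varepsilon)$ times $(\sqrt u-\sqrt t)^2$. Since the projection on $\mathcal F$ does not increase distances,

$$\|\Pi u-\varphi_t\|^2\le8(1+\varepsilon)h^2(t,u)\ \text{ for every density }u,\qquad h^2(t,\hat s)\le\frac{\|\hat\varphi-\varphi_t\|^2}{8(1-\varepsilon)}.\tag{4.7}$$

Put $r=r_N(S_m,z)+n^{-1/2}$, $R^2=8(1+\varepsilon)r^2$ and $\ell=\Delta_m+2\lceil z\rceil$. Let $f(y)=\mathbb P[h(t,\tilde s(y))\le r]$. Its expectation under $t$ is at least $e^{-\ell}$, and $\nu(B)\ge Tf/2$ by (4.7). Now apply Lemmas 3 and 4, together with (4.7) and the bounds $N/k\le1/\varepsilon$ and $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. With conditional probability at least $1-3e^{-x}$,

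$$h^2(t,\hat s)\le(1+3\varepsilon)^2r^2+\frac C{\varepsilon^2}\left[\delta H^2+\frac{h^2(s,t)}{\delta^2}+\frac{\ell+x}{\delta n}\right].$$

Finally $\delta H^2\le C(d^2+\delta\eta_m^2+x/n)$, because $\delta\le\varepsilon$. Taking square roots and adding $h(s,t)$ gives (4.3). □

## 5 Appendix: proof of Proposition 1

Take $\sigma=1$ and let $(e_i)$ be the canonical basis. Put $A=\sqrt{2\log N}$ and $A'=A-\sqrt A$, where $N\to\infty$. Recall that $\max_{i\le N}\xi_i-A\to0$ in probability, and that $\mathbb P[\max_{i\le N}\xi_i\le A]\to1$.

If $s=ue_J$ with $u>0$ and $J$ uniform on $N$ indices, the quadratic Bayes risk is

$$u^2\Big(1-\mathbb E\sum_i\mathbb P[J=i\,|X]^2\Big)\ge u^2\Big(1-\mathbb P\big[u+\xi_1>\max_{2\le i\le N}\xi_i\big]\Big).\tag{5.1}$$

This is $(1-o(1))u^2$ when $u=A'$, and also when $u$ is fixed.

i) Let $S=\{\lambda Ae_i:i\le N\}$. At noise level $\lambda$, the largest of the first $N$ coordinates identifies $i$ with probability at least $1/2-o(1)>e^{-1}$. Hence $r_\lambda(S,1)=0$. The points $A'e_i$ are at distance $(\lambda-1+o(1))A$ from $S$. By (5.1), every estimator has a root mean square error of at least $(1-o(1))A$ at one of them.

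ii) Put $a=(1+\varepsilon)(A+1)$, $\rho_0=(A+1)/\sqrt\varepsilon$ and $\rho^2=1+\rho_0^2$. Let $S$ consist of the points $\theta(ae_i+g)$, where $0\le\theta\le1$, $i\le N$, $\|g\|\le\rho_0$, and the first $N$ coordinates of $g$ vanish. This set is star-shaped about 0.

Consider the estimator which keeps those of the first $N$ observations that exceed $A$, and sets all other coordinates to zero. For large $N$, with probability larger than $e^{-1}$, we have $|\xi_i|\le1$ and $\xi_j\le A$ for all other $j\le N$. On this event there are two cases.

- If coordinate $i$ is kept, the squared error is at most $1+\rho_0^2$.
- If it is not, then $\theta\le(1+\varepsilon)^{-1}$. Since $(1+\varepsilon)^{-2}\le1-\varepsilon$, the squared error is at most $(A+1)^2+(1-\varepsilon)\rho_0^2=\rho_0^2$.

Thus $r_1(S,1)\le\rho$.

Now let $s=A'e_J+\rho_0e_{N+J'}$, where $J$ and $J'$ are independent and uniform on $\{1,\dots,N\}$ and $\{1,\dots,N'\}$. Then $d(s,S)\le a-A'=(1+o(1))\varepsilon^{3/2}\rho$. Take $N'$ large enough in terms of $N$, and apply (5.1) to both blocks of coordinates. The Bayes risk is at least

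$$(1-o(1))(A^2+\rho_0^2)=(1+\varepsilon-o(1))\rho^2.$$

The conclusion follows from $\sqrt{1+\varepsilon}>1+\varepsilon/3$. □
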